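# Global Predictor Feedback for Minimum-Phase Nonlinear Systems with Time- and Output-Dependent Input Delay, and an Obstruction from Unstable Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback compensates a state-dependent input delay as long as the delay rate stays below one. Because of this feasibility condition, the known nonlinear results are regional unless the rate bound holds a priori. We obtain global results for known, forward complete plants in strict-feedback normal form whose delay $D(t,y)$ depends on time and on the output, with $\partial D/\partial t$ below one uniformly for bounded $y$. If the zero dynamics are input-to-state stable, a predictor feedback with one switching is globally asymptotically stabilizing for every such smooth bounded delay, whatever its length and its slope in $y$. For unbounded delays, it gives convergence from every initial condition from which any input does. Conversely, if the zero dynamics satisfy a Chetaev-type instability condition, we construct a plant with one redundant input and an arbitrarily small smooth delay that no controller stabilizes globally. For stabilizable linear zero dynamics the two results meet: all plants of the class are globally stabilizable under all such bounded delays if and only if the zero dynamics have no eigenvalue in the open right half-plane. For a screw extruder with sufficient feeding capacity, we also find the sharp threshold on speed fluctuations for regulation with delay rate below one.

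## I. Introduction

Input delays that vary with the state arise in screw extrusion for 3D printing, where the material travels to a moving interface [1], and in the remote control of vehicles, where the delay grows with distance [2]. For a constant delay, predictor feedback turns a global design for a forward complete delay-free plant into a global design for the delayed plant [3]. For a state-dependent delay it does not. The plant reads the input at the delayed time $\phi(t)=t-D(t,x(t))$, and a fast motion of the state makes $\phi$ run backward. Old inputs are then read again, and the predictor equations become singular.

The *feasibility condition* $dD/dt<1$ excludes this behavior. Bekiaris-Liberis and Krstic [2] secure it by restricting the initial conditions, and obtain global stability when it holds for all states and inputs. Diagne, Bekiaris-Liberis and Krstic [1] extend the regional theorem to time- and state-dependent delays. They also prove a global result for a scalar extruder model, by bounding the delay rate over the whole physical domain.

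Robustness to state-dependent delay perturbations is established locally in [4]. The rate restriction is removed in [5], for linear plants and small perturbations of a constant delay. The global designs in [6], [7] concern transport with a positive speed, for which $\phi$ increases automatically. The rate bound remains a hypothesis in recent work such as [8]. To our knowledge, no global result is available even for a general forward complete second-order plant with a bounded position-dependent delay.

In this paper the controller enforces the feasibility condition. It first holds the input constant until it predicts that $\phi$ will reach a new maximum with a sufficiently positive slope. At that instant it brakes the variables on which the delay depends, and then moves them slowly to the origin. The delayed time never runs backward again. What decides whether this works is the behavior of the remaining states during the slow motion, that is, the zero dynamics.

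- For forward complete plants in normal form with stable zero dynamics, and output-dependent delays with $\partial D/\partial t<1$, we prove global asymptotic stability (GAS) when the delay is bounded. When it is unbounded, we obtain convergence from the largest possible set of initial conditions (Theorems 2 and 3).
- For zero dynamics that are unstable in a Chetaev sense, we construct a plant and an arbitrarily small delay for which every input fails, including inputs that violate the feasibility condition (Theorem 4).
- For linear zero dynamics, these results give a necessary and sufficient condition for stabilizability of the whole class (Corollary 2).

Several ingredients are borrowed. The time change behind the predictor comes from [1], [2]. The braking law uses high-gain backstepping [9], with gains selected from the state as in nonovershooting control [10]. Slow stabilizers come from low-gain feedback [11] and Coron's theorem [12]. The eigenvalue condition in Corollary 2 is familiar from stabilization with bounded controls [13], although the input here is unconstrained.

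Section II describes the plants, and Section III treats the delay-free system. The predictor feedback is designed and analyzed in Section IV. Section V deals with the zero dynamics and Section VI with the extruder. Four lemmas are proved in the Appendix.

## II. Nonlinear Systems with Time- and State-Dependent Input Delay

### A. Plant description

We call a function of time and of a state variable *regular* if it is smooth and if it and each of its derivatives are bounded on $\mathbb R_+\times K$ for every compact set $K$. Smooth time-invariant or time-periodic functions are regular.

For $t\ge t_0\ge0$, consider

$$\dot x(t)=f\big(t,x(t),U(\phi(t))\big),\qquad \phi(t)=t-D(t,\zeta(t)). \tag{1}$$

Here $x=(\zeta,\xi_1,\dots,\xi_{r-1})$, with $\zeta\in\mathbb R^n$, $\xi_i,U\in\mathbb R^m$ and $r\ge1$. Writing $\xi_r$ for the input argument, we assume that $\dot x=f(t,x,\xi_r)$ has the form

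$$\dot\zeta=g(t,\zeta)+G(t,\zeta)\xi_1, \tag{2}$$

$$\dot\xi_i=a_i(t,\zeta,\xi_1,\dots,\xi_i)+b_i(t,\zeta,\xi_1,\dots,\xi_i)\,\xi_{i+1},\qquad 1\le i<r. \tag{3}$$

The functions $g,G,a_i,b_i,b_i^{-1}$ and $D\ge0$ are regular, and $g$ and the $a_i$ vanish at the origin. For $r=1$, this is a general control-affine plant whose delay depends on the whole state.

An initial condition consists of $x(t_0)$ and a bounded, locally Lipschitz history of $U$ on $(-\infty,t_0]$. For a locally Lipschitz input, (1) is an ordinary differential equation with unique $C^1$ solutions, whether or not $\phi$ is monotone.

**Assumption 1.** For every $T>0$ there is $\rho_T\in\mathcal K_\infty$ such that the solutions of $\dot x=f(t,x,u(t))$ satisfy

$$|x(t)|\le\rho_T\Big(|x(\tau)|+\sup_{[\tau,t]}|u|\Big),\qquad 0\le\tau\le t\le\tau+T. \tag{4}$$

This forward completeness property follows from Assumption 1 of [1] by the comparison principle.

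### B. The reduced model

Along solutions, $\dot\phi=1-F(t,\zeta,\xi_1)$, where

$$F(t,\zeta,w)=\frac{\partial D}{\partial t}(t,\zeta)+\frac{\partial D}{\partial\zeta}(t,\zeta)\big(g(t,\zeta)+G(t,\zeta)w\big). \tag{5}$$

The *reduced model* is (2) with $\xi_1$ regarded as a free, undelayed input.

**Assumption 2.** For every integer $N\ge1$ there are a regular function $\alpha_N(t,\zeta)$ with $\alpha_N(t,0)=0$, a function $\beta_N\in\mathcal{KL}$ and a constant $c_N<1$ with the following property. Every solution of $\dot\zeta=g+G\alpha_N$ with $|\zeta(\tau)|\le N$, $\tau\ge0$, satisfies

$$|\zeta(t)|\le\beta_N(|\zeta(\tau)|,t-\tau),\qquad F\big(t,\zeta(t),\alpha_N(t,\zeta(t))\big)\le c_N,\qquad t\ge\tau. \tag{6}$$

Assumption 2 concerns only selected motions of the reduced model. The delay rate of the plant is affine in $\xi_1$, so it is unbounded wherever $(\partial D/\partial\zeta)G\neq0$. Section V verifies the assumption from the structure of the plant.

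## III. Control of the Delay-Free System with a Braking Law

We append an integrator $\dot\xi_r=\nu$ to (2), (3), set $X=(x,\xi_r)$, and write $F(t,X)$ for $F(t,\zeta,\xi_1)$.

Fix $N$. Let $e_1=\xi_1-\alpha_N(t,\zeta)$, and let $e_{j+1}$ be the derivative of $e_j$ along the system. By induction,

$$e_j=H_j(t,\zeta,\xi_1,\dots,\xi_{j-1})+M_j\xi_j\quad(1\le j\le r),\qquad \dot e_r=H_{r+1}(t,X)+M_r\nu. \tag{7}$$

Here $M_1=I$ and $M_j=b_1\cdots b_{j-1}$, and the $H_j$ are regular and vanish at $X=0$. The triangular map $X\mapsto(\zeta,e_1,\dots,e_r)$ is therefore regular, has a regular inverse and fixes the origin. For a gain $k\ge1$, define

$$\nu_N(t,X)=-M_r^{-1}\Big(H_{r+1}+\sum_{j=1}^{r}\binom{r}{j-1}k^{\,r-j+1}e_j\Big). \tag{8}$$

Under this law, $(d/dt+k)^re_1=0$.

**Theorem 1.** *Let Assumption 2 hold, and fix $\lambda\in(0,1)$ and $N\ge1$. There are a gain $k=k(N,\lambda)$, a function $\hat\beta_N\in\mathcal{KL}$ and a constant $\bar c<1$ such that every solution of (2), (3), $\dot\xi_r=\nu_N(t,X)$ with $|X(\tau)|\le N$ satisfies*

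$$|X(t)|\le\hat\beta_N(|X(\tau)|,t-\tau),\qquad t\ge\tau. \tag{9}$$

*If in addition $F(\tau,X(\tau))\le1-\lambda$, then $F(t,X(t))\le\bar c$ for all $t\ge\tau$.*

**Proof:** Let $s=t-\tau$. The letter $C$ denotes constants that may depend on $N$, but not on $k$, $\tau$ or $X(\tau)$. We have

$$e_1(t)=e^{-ks}\sum_{i=0}^{r-1}\frac{s^i}{i!}\sum_{j=0}^{i}\binom ij k^{i-j}e_{j+1}(\tau).$$

Separating the terms with $j=0$ gives

$$e_1(t)=E(ks)\,e_1(\tau)+\varrho(t),\qquad E(a)=e^{-a}\sum_{i=0}^{r-1}\frac{a^i}{i!},\qquad |\varrho(t)|\le\frac Ck e^{-ks/2}. \tag{10}$$

Note that $0<E\le1$, $\;sE(ks)\le C/k$ and $|e_1(t)|\le Ce^{-ks/2}$.

The first block obeys $\dot\zeta=g+G(\alpha_N+e_1)$. By Lemma 1, for large $k$ its solution exists for all time, tends to zero uniformly in the initial data, and satisfies

$$|\zeta|\le C,\qquad F(t,\zeta,\alpha_N(t,\zeta))\le c_N+C/k .$$

In particular $|\dot\zeta|\le C$. Hence the function

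$$\Psi(t)=F\big(t,\zeta(t),\alpha_N(t,\zeta(t))+e_1(\tau)\big)$$

has Lipschitz constant at most $C$, and $\Psi(\tau)=F(\tau,X(\tau))$. Suppose $\Psi(\tau)\le1-\lambda$. Since $F$ is affine in its last argument, (10) yields, with $E=E(ks)$,

$$\begin{aligned}F(t,X(t))&=(1-E)\,F(t,\zeta,\alpha_N)+E\,\Psi(t)+\frac{\partial D}{\partial\zeta}G\varrho\\&\le(1-E)\Big(c_N+\frac Ck\Big)+E\,(1-\lambda+Cs)+\frac Ck\\&\le\max\{c_N,1-\lambda\}+\frac Ck .\end{aligned} \tag{11}$$

We fix $k$ so large that the last expression, which we call $\bar c$, is below one.

For this $k$, all the $e_j$ decay exponentially. Thus $|X(t)|\le\psi(s)$ for a bounded function $\psi$ that decreases to zero and does not depend on $\tau$ or $X(\tau)$. The closed-loop vector field is regular and vanishes at the origin, so also $|X(t)|\le e^{\Lambda s}|X(\tau)|$ for some $\Lambda$. These two bounds give uniform attractivity and uniform stability, and hence (9) [14, Lemma 4.5]. ∎

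**Remark 1.** The states $\xi_2,\dots,\xi_r$ may peak as $k$ grows, but they do not enter $F$. The error $e_1$, which does, stays within $C/k$ of the segment joining its initial value to zero. The feasible values of $\xi_1$ form a convex set, and this is why braking preserves feasibility.

## IV. Predictor Feedback Control without an A Priori Feasibility Condition

### A. Predictor feedback design

At time $t$, let $x^t$, with first block $\zeta^t$, be the solution of (1) on $[t,\infty)$ that starts from $x(t)$ and is driven by the input $\theta\mapsto U(\min\{\theta,t\})$. It exists by Assumption 1. Define the prediction time and the predictor by

$$\sigma(t)=\min\{\tau\ge t:\ \tau-D(\tau,\zeta^t(\tau))\ge t\},\qquad P(t)=x^t(\sigma(t)), \tag{12}$$

with $\sigma(t)=\infty$ if the set is empty. Both are computed from the current state and past inputs.

Up to time $\sigma(t)$, the plant reads only inputs issued no later than $t$. Hence, whatever input is applied afterwards, $\sigma(t)$ is the first time at which $\phi$ reaches the value $t$, and $P(t)=x(\sigma(t))$. When $\dot\phi>0$, (12) agrees with the integral predictor of [1], [2]. It remains defined when that predictor is singular.

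Fix $\lambda\in(0,1)$ and set $h=1$. The switching time is

$$t_*=\min\big\{t\ge t_0:\ t-t_0\ge\lambda\,(\sigma(t)-t_0+h)\big\}, \tag{13}$$

and the control law is

$$\dot U(t)=\begin{cases}0,&t_0\le t<t_*,\\[1mm] \dfrac{\nu_N\big(\sigma(t),P(t),U(t)\big)}{1-F\big(\sigma(t),P(t),U(t)\big)},&t>t_*,\end{cases} \tag{14}$$

with $U$ continuous. At time $t_*$, the controller takes for $N$ the least positive integer with $N\ge|(P(t_*),U(t_*))|$, and takes $k=k(N,\lambda)$ from Theorem 1. These values are not changed afterwards.

### B. Stability analysis

Let $x^0$ and $\phi^0$ denote the state and the delayed time obtained when the input is held at $U(t_0)$ forever.

**Theorem 2.** *Consider the plant (1)–(3) under Assumptions 1 and 2.*

*(i) Let $D\le\bar D$ and $\lambda=1/2$. For every initial condition, the closed-loop system (1), (12)–(14) has a unique solution with $U$ locally Lipschitz. There is $\beta\in\mathcal{KL}$, independent of $t_0$ and of the initial condition, such that*

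$$\Omega(t)\le\beta(\Omega(t_0),t-t_0),\qquad \Omega(t)=|x(t)|+\sup_{t-\bar D\le\theta\le t}|U(\theta)|, \tag{15}$$

*for all $t\ge t_0$. The delay rate is below one for all $t\ge t_0+2\bar D+1$.*

*(ii) Let $D$ be possibly unbounded. For each initial condition, exactly one of the following holds.*

- *$\phi^0(\tau)\le t_0$ for all $\tau\ge t_0$. Then $|x(t)|\to\infty$, whatever input is applied after $t_0$.*
- *$\phi^0(\tau_1)>t_0$ for some $\tau_1$. Then, with $\lambda=(\phi^0(\tau_1)-t_0)/(\tau_1-t_0+1)$, the closed-loop system has a unique solution, and $x(t)\to0$, $U(t)\to0$.*

**Proof:** (i) By Lemma 2, the switching time exists. Moreover, $\tau_*=\sigma(t_*)$ satisfies $t_*\le\tau_*\le t_0+T_0$ with $T_0=2\bar D+1$, and $F\le1/2$ at time $\tau_*$. By Lemma 3, the closed-loop solution exists and is unique, and

$$X(\tau)=\big(x(\tau),U(\phi(\tau))\big),\qquad\tau\ge\tau_*,$$

solves the delay-free closed-loop system of Theorem 1. This gives the bound on the delay rate.

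On $[t_0,\tau_*]$, the plant reads only values taken by $U$ on $[t_0-\bar D,t_0]$. By (4), the quantities $|x|$ on this interval and $|X(\tau_*)|$ are at most

$$\hat\rho:=\rho_{T_0}(\Omega(t_0))+\Omega(t_0).$$

Only finitely many values of $N$ occur for $X(\tau_*)$ in a bounded set, and $N=1$ near the origin. The estimates (9) therefore combine into

$$|X(\tau)|\le\hat\beta(\hat\rho,\tau-\tau_*),\qquad\tau\ge\tau_*,$$

with a single $\hat\beta\in\mathcal{KL}$ such that $\hat\beta(a,0)\ge a$. For $\theta\ge t_*$, the value $U(\theta)$ is the last block of $X(\sigma(\theta))$, and $\sigma(\theta)\ge\max\{\theta,\tau_*\}$. Consequently

$$\Omega(t)\le2\hat\beta\big(\hat\rho,\ \max\{0,\,t-t_0-T_0-\bar D\}\big),$$

which implies (15).

(ii) In the first case, $x^0$ reads only the initial history, so it is the solution for every continuation of the input. It satisfies $D(t,\zeta(t))\ge t-t_0$. Since $D$ is bounded when $\zeta$ ranges over a bounded set, $|\zeta(t)|\to\infty$.

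In the second case, $\lambda\in(0,1)$ because $\phi^0(\tau_1)\le\tau_1$, and the hypothesis of Lemma 2 holds at $\tau_1$. Lemmas 2 and 3 and Theorem 1 give the conclusion. ∎

**Remark 2.** The value of $\lambda$ in (ii) is computed from data available at $t_0$. Thus no causal controller achieves convergence from a larger set of initial conditions. The window in (15) is longer than the one used in [1], because the plant may read inputs older than $\phi(t_0)$.

## V. From the Feasibility Condition to the Zero Dynamics

We now take $\zeta=(z,y)$ with $y\in\mathbb R^p$, and let (2) have the normal form [15]

$$\dot z=q(t,z,y),\qquad\dot y=a_0(t,\zeta)+b_0(t,\zeta)\xi_1, \tag{16}$$

where $b_0$ has a regular right inverse $b_0^+$. We call the $z$-subsystem, with $y$ as its input, the zero dynamics. A regular delay $D(t,y)\ge0$ is *admissible* if

$$\sup_{t\ge0,\ |y|\le R}\frac{\partial D}{\partial t}(t,y)<1\qquad\text{for every }R>0. \tag{17}$$

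Condition (17) says that the delayed time advances when the output is at rest. Every smooth time-invariant delay is admissible.

### A. Stable and marginally stable zero dynamics

**Theorem 3.** *Assumption 2 holds for every admissible delay in each of the following cases.*

*(a) The reduced model is (16), and either $z$ is absent or the zero dynamics are input-to-state stable (ISS) with respect to $y$, uniformly in time.*

*(b) The reduced model is (16) with $q=Az+By$, where $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part.*

*(c) The reduced model is driftless, $\dot y=G(y)\xi_1$ with $\zeta=y$, and the columns of $G$ satisfy the Lie algebra rank condition everywhere.*

**Proof:** By (17) and regularity, for each $R$ there is a positive speed such that all motions with $|y|\le R$ and $|\dot y|$ below that speed have $F$ bounded by a constant less than one. It therefore suffices to stabilize the reduced model from $|\zeta(\tau)|\le N$ with $|\dot y|$ arbitrarily small, while keeping $y$ in a ball that depends only on $N$.

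(a) Take $\alpha_N=-b_0^+(a_0+\mu y)$ with $\mu>0$. Then $\dot y=-\mu y$, so $|y|\le N$ and $|\dot y|\le\mu N$. The cascade with the ISS zero dynamics is uniformly GAS [14, Lemma 4.7].

(b) We use the following low-gain result [11]. Under the hypotheses of (b), the positive definite solution $\Pi$ of

$$A^T\Pi+\Pi A-\Pi BB^T\Pi+\varepsilon I=0$$

tends to zero as $\varepsilon\downarrow0$, and $A_K=A+BK$ is Hurwitz for $K=-B^T\Pi$.

The function $z^T\Pi z$ does not increase along $\dot z=A_Kz$. Therefore

$$\sup_{t\ge0}\|Ke^{A_Kt}\|\le\|B\|\,\|\Pi\|=:\iota ,$$

and $\iota\to0$ as $\varepsilon\to0$. Assume $\iota\le1$ and take

$$\alpha_N=b_0^+\big(-a_0+K(Az+By)-\mu(y-Kz)\big).$$

With $\tilde y=y-Kz$, the closed loop is the exponentially stable system

$$\dot{\tilde y}=-\mu\tilde y,\qquad\dot z=A_Kz+B\tilde y,$$

and $|\tilde y(\tau)|\le2N$. Variation of constants gives

$$|Kz|\le\iota N\Big(1+\frac{2\|B\|}{\mu}\Big),\qquad |K\dot z|\le\iota N\|A_K\|\Big(1+\frac{2\|B\|}\mu\Big)+2\iota N\|B\|,$$

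where $\|A_K\|\le\|A\|+\|B\|$. Given $\mu$, choose $\varepsilon$ so small that $|Kz|\le N$ and $|K\dot z|\le\mu N$. Then $|y|\le3N$ and $|\dot y|\le3\mu N$.

(c) By Coron's theorem [12], the rank condition implies the existence of a smooth time-periodic feedback $\alpha(t,y)$, with $\alpha(t,0)=0$, that makes the origin GAS. Periodicity makes the stability uniform. Take $\alpha_N(t,y)=\mu\,\alpha(\mu t,y)$. Its trajectories are time rescalings of those of $\alpha$. They stay in a ball independent of $\mu$, and their speed is $O(\mu)$. ∎

Combining Theorems 2 and 3 gives the main positive result.

**Corollary 1.** *Let the plant (1)–(3) satisfy Assumption 1 and one of (a)–(c). For every bounded admissible delay, the control law (12)–(14) achieves GAS in the sense of (15). For every admissible delay, the alternative of Theorem 2(ii) holds.*

**Remark 3.** Case (a) contains every smooth, time-invariant, forward complete strict-feedback system of the form (3), (16) without $z$, with any smooth delay depending on its first state block. It also contains fully actuated mechanical systems with a configuration-dependent delay, provided the inertia is uniformly positive definite and the potential is bounded below and critical at the origin. For these systems, (4) follows from the energy balance and Gronwall's inequality. Case (c) contains the unicycle with a smooth distance-dependent delay, an example considered in [2].

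### B. Unstable zero dynamics

Unstable zero dynamics may require the output to move quickly. One could hope to achieve this by letting $\phi$ run backward and planning for the repeated inputs. The next theorem shows that this cannot work in general.

**Theorem 4.** *Let $q$ be regular with $q(t,0,0)=0$, and let $\dot z=q(t,z,y)$ satisfy (4) with $y$ as its input. Suppose there are a $C^1$ function $W$, unbounded above, and a continuous nondecreasing function $\gamma$ such that*

$$W(z)\ge\gamma(|y|)\quad\Longrightarrow\quad\nabla W(z)\cdot q(t,z,y)\ge1. \tag{18}$$

*Then for every $\delta>0$ there are a smooth delay $D:\mathbb R^p\to[\delta,2\delta]$ and a smooth bounded matrix $b_0(y)\in\mathbb R^{p\times(p+1)}$, with $b_0b_0^T\ge\frac34I$, that have the following property. The plant*

$$\dot z=q(t,z,y),\qquad\dot y=b_0(y)\,U(t-D(y)) \tag{19}$$

*satisfies Assumption 1, and there is a nonempty open set of initial states from which $|z(t)|\to\infty$ for every initial history and every input. This includes all absolutely continuous solutions generated by locally bounded Borel inputs.*

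**Proof:** Choose smooth $4$-periodic functions $d$ and $\chi$ as follows.

- $d=1$ on $[0,1]$ and $d=2$ on $[2,3]$, while $d$ increases on $[1,2]$ and decreases on $[3,4]$.
- $|\chi|\le1$, with $\chi=1$ on $[1,2]$, $\chi=-1$ on $[3,4]$, and $\chi=0$ near $1/2$.

Choose also a smooth nondecreasing function $\vartheta$ on $[0,\infty)$, with $\vartheta(0)=1/2$, and a constant $C_0$ such that

$$\gamma(s)\le C_0+\frac\delta4\,\vartheta(s^2),\qquad s\ge0. \tag{20}$$

Set $\Theta(y)=\vartheta(|y|^2)$ and $\hat y=y/|y|$. For $u=(u_0,u')\in\mathbb R\times\mathbb R^p$, define

$$D(y)=\delta\,d(\Theta),\qquad b_0(y)u=\chi(\Theta)\,\hat y\,u_0+\big(I-\chi(\Theta)^2\hat y\hat y^T\big)u'. \tag{21}$$

The matrix $b_0$ is bounded, and it is smooth because $\chi(\Theta)=0$ near $y=0$. The eigenvalue of $b_0b_0^T$ in the direction $\hat y$ is $\chi^2+(1-\chi^2)^2\ge3/4$, and its other eigenvalues equal one. Assumption 1 follows from the boundedness of $b_0$ and the hypothesis on $q$.

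Wherever $d'(\Theta)\ne0$, we have $\chi(\Theta)=\operatorname{sgn}d'(\Theta)$, and so $\hat y^Tb_0u=\chi(\Theta)u_0$. Along any solution, therefore,

$$\frac{dD}{dt}=2\delta\,|d'(\Theta)|\,\vartheta'(|y|^2)\,|y|\;U_0(\phi(t)).$$

The coefficient of $U_0(\phi(t))$ is nonnegative. By Lemma 4,

$$\int_{t_0}^t\Big(\frac{dD}{ds}\Big)_+ds\le t-t_0+\delta. \tag{22}$$

Take an initial state with $\Theta(y(t_0))<1$ and $W(z(t_0))>C_0+3\delta/2$. These states form a nonempty open set. By time $t$, the variable $\Theta$ has crossed at least $(\Theta(y(t))-2)/4$ of the intervals $[4j+1,4j+2]$, $j\ge0$, in the upward direction. Each crossing contributes at least $\delta$ to (22). Hence

$$\frac\delta4\,\Theta(y(t))\le t-t_0+\frac{3\delta}2 ,$$

and (20) gives

$$\gamma(|y(t)|)<W(z(t_0))+t-t_0. \tag{23}$$

As long as $W(z)\ge\gamma(|y|)$, condition (18) gives $W(z(t))\ge W(z(t_0))+t-t_0$. By (23), there can be no first time at which $W(z)=\gamma(|y|)$. Thus $W(z(t))\to\infty$, and so $|z(t)|\to\infty$. ∎

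**Corollary 2.** *Let $q=Az+By$. The following statements are equivalent.*

1. *The pair $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part.*
2. *For every plant (1), (3), (16) with these zero dynamics that satisfies Assumption 1, and every bounded admissible delay, a control law (12)–(14) achieves (15).*
3. *For every such plant and delay, and every initial condition, some input gives $x(t)\to0$.*

**Proof:** Statement 1 implies 2 by Corollary 1, and 2 clearly implies 3. If $(A,B)$ is not stabilizable, then $z$ has a nondecaying mode that no input affects, so 3 fails.

Suppose finally that $A$ has an eigenvalue with real part $a>0$, and let $l$ be a corresponding complex left eigenvector. Set

$$W(z)=\frac1a\ln\big(1+|lz|^2\big),\qquad\gamma(s)=\frac1a\ln\Big(3+\frac{16|lB|^2s^2}{a^2}\Big).$$

If $W(z)\ge\gamma(|y|)$, then $|lz|^2\ge2$ and $|lB||y|\le a|lz|/4$. It follows that $\frac d{dt}|lz|^2\ge\frac32a|lz|^2$, and so $\dot W\ge1$. Theorem 4 applies, and 3 fails. ∎

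**Remark 4.** In the linear case $\gamma$ is logarithmic, so $\vartheta(s)=(s+1/4)^{1/2}$ works for every $\delta$. The plant (19) is then fixed, while $D$ and each of its derivatives tend to zero uniformly with $\delta$. If $(A,B)$ is stabilizable, a feedback $b_0^+(K_1z+K_2y)$ makes the delay-free plant linear, exponentially stable and ISS with respect to actuator errors. The hypotheses of the regional theorem of [1], read for vector inputs, therefore do not imply global stabilizability by any method.

**Remark 5.** The obstruction also occurs without a redundant input. Let $Q(y_1)$ be the planar rotation through the angle $\frac\pi2(1-\chi(y_1))$, and consider the globally feedback linearizable plant

$$\dot z=z+y_1,\qquad\dot y=Q(y_1)\,U\big(t-\delta d(y_1)\big),\qquad y,U\in\mathbb R^2 .$$

Here $dD/dt=\delta|d'(y_1)|U_1(\phi)$, so (22) holds. Each displacement of $y_1$ by $4$ contributes at least $\delta$ to its left side. If $y_1(t_0)=0$, then $|y_1(t)|\le8+4(t-t_0)/\delta$. Hence $z(t)\to\infty$ for every input whenever $z(t_0)>8+4/\delta$.

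## VI. Application to the Extrusion Process Model

In the model of [1], the length $x\in[0,L)$ of the fully filled zone obeys

$$\dot x=-c(t)\,\Gamma\big(x,U(\phi(t))\big),\qquad\Gamma(x,U)=\frac{v(x)-U}{1-U},\qquad v(x)=\frac{\theta_2x}{1+\theta_2x}. \tag{24}$$

The delay is $D=(L-x)/c(t)$, where $c(t)=\theta_1(1+\epsilon\cos\omega t)$, with $\theta_1,\theta_2,\omega>0$ and $0<\epsilon<1$. The input is restricted to $[0,v_{\max}]$, with $v_{\max}<1$. The delay rate is

$$F=(L-x)\,\eta(t)+\Gamma(x,U),\qquad\eta(t)=\frac{\epsilon\omega\sin\omega t}{\theta_1(1+\epsilon\cos\omega t)^2}. \tag{25}$$

Let $\bar\eta=\max_t\eta(t)$. For a setpoint $x^*\in(0,L)$, define

$$\kappa(x)=\max\Big\{0,\ \frac{v(x)+\bar\eta\,(x^*-x)}{1+\bar\eta\,(x^*-x)}\Big\}. \tag{26}$$

The input acts directly on $\dot x$, so braking can be done by a single jump. We use (13) with $\lambda=1/2$ and $h=0$, and set

$$U(t)=U(t_0)\ \text{ for }t_0\le t\le t_*,\qquad U(t)=\kappa(P(t))\ \text{ for }t>t_*. \tag{27}$$

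**Theorem 5.** *(i) Suppose that*

$$(L-x^*)\,\bar\eta<1,\qquad(1-v_{\max})(1+\bar\eta x^*)\le1-v(L). \tag{28}$$

*For every $x(t_0)\in[0,L)$ and every Lipschitz history with values in $[0,v_{\max}]$, the law (27) yields a solution with $x\in[0,L)$ and $U\in[0,v_{\max}]$. This solution converges exponentially to $x^*$, and its delay rate is at most $(L-x^*)\bar\eta$ after time $\sigma(t_*)$.*

*(ii) If $(L-x^*)\bar\eta>1$, no input achieves $x(t)\to x^*$ with $\phi$ eventually nondecreasing.*

**Proof:** (i) While the input is held, $x$ stays nonnegative because $\Gamma(0,U)\le0$. The delay is bounded for $x\in[0,L]$. If $x$ reached $L$ at a time $\tau>t_0$, then $\phi(\tau)=\tau$ would lie strictly above the line $\ell$ of Lemma 2. That lemma therefore gives a finite $\tau_*=\sigma(t_*)$, with $x<L$ on $[t_0,\tau_*]$.

By (28), the denominator in (26) is positive on $[0,L)$. The fraction in (26) equals

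$$1-\frac{1-v(x)}{1+\bar\eta(x^*-x)}\le1-\frac{1-v(L)}{1+\bar\eta x^*}\le v_{\max}.$$

Substitution gives $\Gamma(x,\kappa(x))=\min\{v(x),\bar\eta(x-x^*)\}$. In the delay-free closed loop, $|x-x^*|$ therefore decreases exponentially, at a rate of at least $\theta_1(1-\epsilon)\bar\eta\,v(x^*)$. Along this motion,

$$F\le(L-x)\bar\eta+\bar\eta(x-x^*)=(L-x^*)\bar\eta<1.$$

Start this motion from $x(\tau_*)$ and define the input by $U(\phi(\tau))=\kappa(x(\tau))$ for $\tau>\tau_*$. As in Lemma 3, this gives a solution of (24), (27). The jump of $U$ at $t_*$ is crossed transversally, since $F<1$ on both sides of it.

(ii) If $x(t)\to x^*$, then $\phi(t)-\phi_*(t)\to0$, where $\phi_*(t)=t-(L-x^*)/c(t)$. The derivative $\dot\phi_*=1-(L-x^*)\eta$ is periodic and takes negative values. Thus $\phi_*$ drops by a fixed positive amount in every period, and $\phi$ cannot be eventually nondecreasing. ∎

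**Remark 6.** Each of the three parameter conditions in [1, Theorem 3] implies $\epsilon\omega L<\theta_1(1-\epsilon)^2$, and hence $L\bar\eta<1$. Given the feeding capacity required by (28), the law (27) enlarges the range of frequencies by a factor of at least $L/(L-x^*)$. This factor is five for the setpoint simulated in [1]. Part (ii) shows that the threshold is sharp for controllers that keep the delay rate below one.

## VII. Conclusions

For forward complete plants in strict-feedback normal form with stable zero dynamics, the feasibility condition need not restrict the initial conditions. For any bounded admissible output-dependent delay, the controller can establish it in bounded time and maintain it afterwards. Zero dynamics that are unstable in the sense of (18) can instead make global stabilization impossible under an arbitrarily small delay. For stabilizable linear zero dynamics, the imaginary axis separates the two cases.

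The design uses an exact model, and robustness to errors in the plant or the delay is not established here. Nonlinear zero dynamics that are neither ISS nor unstable in the sense of (18) are not classified. The plants that defeat every controller have at least two inputs, and whether a single-input example of the form (16) exists is left open.

## Appendix

**Lemma 1 (Short Perturbations of the Reduced Model).** *Let Assumption 2 hold, and fix $N$ and $C_1$. There are $k_0$ and $C_2$ with the following property. Let $k\ge k_0$, and let $w$ be continuous with $|w(t)|\le C_1e^{-k(t-\tau)/2}$. Then every solution of $\dot\zeta=g+G(\alpha_N+w)$ with $|\zeta(\tau)|\le N$ satisfies, for all $t\ge\tau$,*

$$|\zeta(t)|\le R:=\beta_N(N,0)+1,\qquad F\big(t,\zeta(t),\alpha_N(t,\zeta(t))\big)\le c_N+C_2/k .$$

*Moreover, $\zeta(t)\to0$ as $t-\tau\to\infty$, uniformly in $\tau$, $w$ and $\zeta(\tau)$.*

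**Proof:** On the ball of radius $R$, let $\Lambda$ be a Lipschitz constant of $g+G\alpha_N$ in $\zeta$, and let $\bar G$ bound $\|G\|$. Suppose $|\zeta(t')|\le N$, and let $\bar\zeta$ be the unperturbed solution through $(t',\zeta(t'))$. As long as $|\zeta|\le R$, Gronwall's inequality gives

$$|\zeta(t)-\bar\zeta(t)|\le\frac{2\bar GC_1}{k}\,e^{\Lambda(t-t')}e^{-k(t'-\tau)/2}. \tag{A-1}$$

Choose $T>0$ with $\beta_N(N,T)\le1/2$, and then $k_0\ge1$ with $2\bar GC_1e^{\Lambda T}/k_0\le1/2$. Apply (A-1) successively with $t'=\tau+jT$, $j=0,1,\dots$. On $[t',t'+T]$ we obtain $|\zeta|\le R-1/2$, and at its end $|\zeta(t'+T)|\le1\le N$, so the induction continues.

At every time, $\zeta$ is thus within $2\bar GC_1e^{\Lambda T}/k$ of a solution that satisfies (6). The bound on $F$ follows from regularity.

Given $\varepsilon>0$, choose $T'$ with $\beta_N(N,T')\le\varepsilon$. For $t\ge\tau+T'$, take $t'=\tau+jT$ with $T'\le t-t'<T'+T$. By (A-1),

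$$|\zeta(t)|\le\varepsilon+2\bar GC_1e^{\Lambda(T'+T)}e^{-(t-\tau-T'-T)/2},$$

which proves uniform convergence. ∎

**Lemma 2 (Existence of the Switching Time).** *Let $\lambda\in(0,1)$, $h\ge0$ and $h+D(t_0,\zeta(t_0))>0$. Set $\ell(\tau)=t_0+\lambda(\tau-t_0+h)$. Suppose that $\phi^0(\tau)\ge\ell(\tau)$ for some $\tau\ge t_0$, and let $\tau_*$ be the first such time. Then*

$$t_*=\phi^0(\tau_*),\qquad\sigma(t_*)=\tau_*,\qquad F\big(\tau_*,x^0(\tau_*),U(t_0)\big)\le1-\lambda. \tag{A-2}$$

*If $D\le\bar D$, then $\tau_*$ exists and $\tau_*-t_0\le(\bar D+\lambda h)/(1-\lambda)$.*

**Proof:** We have $\phi^0(t_0)<\ell(t_0)$. Thus $\tau_*>t_0$ and $\phi^0<\ell$ on $[t_0,\tau_*)$, with equality at $\tau_*$. Hence $\dot\phi^0(\tau_*)\ge\lambda$. The value $\theta_*=\phi^0(\tau_*)$ exceeds $t_0$, so the input read at time $\tau_*$ is $U(t_0)$. This gives the inequality in (A-2).

For $\tau<\tau_*$ we have $\phi^0(\tau)<\ell(\tau)<\theta_*$. Under the held input, therefore, $\sigma(\theta_*)=\tau_*$. The test in (13) reads $t\ge\ell(\sigma(t))$, and it is met at $t=\theta_*$. For $t_0\le t<\theta_*$ we have $\sigma(t)<\tau_*$, so $t=\phi^0(\sigma(t))<\ell(\sigma(t))$ and the test fails. Thus $t_*=\theta_*$.

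The last assertion follows from $\phi^0(\tau)\ge\tau-\bar D$. ∎

**Lemma 3 (Exact Compensation after the Switching).** *Let Assumptions 1 and 2 and the hypotheses of Lemma 2 hold. Let $\bar X=(\bar x,\bar\xi_r)$ be the solution of the delay-free closed-loop system of Theorem 1 with $\bar X(\tau_*)=(x^0(\tau_*),U(t_0))$. Then (1), (12)–(14) has a unique solution in which $U$ is locally Lipschitz and satisfies (14) almost everywhere. This solution is given by*

$$x=x^0\ \text{ on }[t_0,\tau_*],\qquad\big(x(\tau),U(\phi(\tau))\big)=\bar X(\tau)\ \text{ for }\tau\ge\tau_*. \tag{A-3}$$

**Proof:** Let $\bar\phi(\tau)=\tau-D(\tau,\bar\zeta(\tau))$. By (A-2) and Theorem 1, $\bar\phi(\tau_*)=t_*$ and $\dot{\bar\phi}\ge1-\bar c>0$. Thus $\bar\phi$ is a diffeomorphism from $[\tau_*,\infty)$ onto $[t_*,\infty)$.

Set $U=U(t_0)$ on $[t_0,t_*]$ and $U=\bar\xi_r\circ\bar\phi^{-1}$ afterwards. This input is locally Lipschitz. Since $\phi^0\le t_*$ on $[t_0,\tau_*]$, the state in (A-3) solves (1) with this input. For $t\ge t_*$, its delayed time first reaches $t$ at $\bar\phi^{-1}(t)$. Hence $\sigma(t)=\bar\phi^{-1}(t)$ and $(P(t),U(t))=\bar X(\sigma(t))$, and the chain rule gives (14).

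For uniqueness, suppose that the input of another solution agrees with this one up to a time $t_1\ge t_*$. Its state then agrees with (A-3) up to $\sigma(t_1)$. Its delayed time is $C^1$, is below $t_1$ before $\sigma(t_1)$, and has a positive derivative at $\sigma(t_1)$. For $t$ slightly above $t_1$, its prediction time is therefore the local inverse of its delayed time.

By (14), its pair $(x(\tau),U(\phi(\tau)))$ solves the delay-free closed-loop equation slightly beyond $\sigma(t_1)$, and so equals $\bar X$ there. The two inputs thus agree beyond $t_1$. By continuity, they agree for all time. ∎

**Lemma 4 (Bound on the Total Increase of the Delay).** *Let $\Delta$ be an absolutely continuous function with values in an interval of length $\delta$, and let $\phi(t)=t-\Delta(t)$. Suppose that $\dot\Delta(t)=\mu(t)\,u(\phi(t))$ almost everywhere, where $\mu\ge0$ and $u$ is a scalar Borel function. Then*

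$$\int_{t_0}^t(\dot\Delta)_+\,ds\le t-t_0+\delta,\qquad t\ge t_0 .$$

**Proof:** Let $J$ be the indicator function of the set $\{\theta:u(\theta)>0\}$. By hypothesis, $J(\phi)\dot\Delta=(\dot\Delta)_+$ almost everywhere. The substitution formula holds for a bounded Borel integrand and any absolutely continuous $\phi$, monotone or not. Hence

$$\int_{t_0}^t(\dot\Delta)_+\,ds=\int_{t_0}^tJ(\phi)(1-\dot\phi)\,ds=\int_{t_0}^tJ(\phi)\,ds-\int_{\phi(t_0)}^{\phi(t)}J(\theta)\,d\theta .$$

The first integral on the right is at most $t-t_0$. The second is at least $-\delta$, because $\phi(t)\ge\phi(t_0)-\delta$. ∎
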